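# A smooth Lyusternik theorem for metrically subregular systems over convex sets, with sharp Hölder exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-dimensional system $P(x)\in\Lambda$, where $P$ is continuously differentiable and $\Lambda$ is closed and convex. First we show that under metric subregularity alone, some local $C^1$ diffeomorphism tangent to the identity carries the linearized cone, near its vertex, into the solution set. Then we determine how smooth this diffeomorphism can be made when $\nabla P$ is Lipschitz. For equalities and inequalities it can be taken of class $C^{1,\alpha}$ with $\alpha=(\sqrt5-1)/2$, and of class $C^{1,1}$ under directional quasi-normality. For convex sets that approximate their tangent cone to second order, the exponent is $\sqrt2-1$. Examples with quadratic $P$ show that neither exponent can be raised and that $C^{1,1}$ cannot be replaced by $C^2$. The proofs rest on a smooth selection theorem for set-valued maps with almost convex graphs. Finally we give applications to implicit functions and to the branches of complementarity and Karush–Kuhn–Tucker systems.

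## 1 Introduction

This paper concerns the local geometry of the solution set $S$ of the system
$$P(x)\in\Lambda. \tag{1}$$
Here $\mathscr X,\mathscr Y$ are finite-dimensional Hilbert spaces and $P:\mathscr X\to\mathscr Y$ is $C^1$ near a solution $\bar x$. Except for the complementarity systems of Section 6, $\Lambda$ is closed and convex. The model covers the constraints of nonlinear, second-order cone and semidefinite programs. Its linearized cone is
$$\mathcal L:=\{u\mid \nabla P(\bar x)u\in T_\Lambda(P(\bar x))\},$$
where $T_\Lambda$ denotes the tangent cone. The system is *metrically subregular* at $\bar x$ if there is $\kappa$ such that $d(x,S)\le\kappa\, d(P(x),\Lambda)$ for all $x$ near $\bar x$.

For an equation with surjective derivative, Lyusternik's theorem [21] identifies $\mathcal L$ with the tangent space of $S$, and a smooth change of variables takes $\mathcal L$ to $S$. We call $\Phi$ a *Lyusternik map* for (1) at $\bar x$ if it is a $C^1$ diffeomorphism from a neighborhood $U$ of $0\in\mathscr X$ onto a neighborhood of $\bar x$ and
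$$\Phi(0)=\bar x,\qquad \nabla\Phi(0)=I,\qquad \Phi(\mathcal L\cap U)\subseteq S .$$
Such a map corrects all small solutions of the linearized system to true solutions, smoothly and simultaneously. Under the Mangasarian–Fromovitz constraint qualification (MFCQ), the implicit function theorem provides one that is as smooth as the data.

Metric subregularity goes back to Ioffe [16], and it is much weaker than MFCQ. Bai, Ye and Zhang [2] derived it from directional pseudo-normality, from directional quasi-normality, and from their weak sufficient condition for metric subregularity (WSCMS). The directional conditions were also developed by Benko, Červinka and Hoheisel [4], and were extended to Asplund spaces by Mao and Ye [22]. It is well known that metric subregularity implies Abadie's condition $T_S(\bar x)=\mathcal L$. That equality concerns only sequences. It holds, for example, at the origin for a smooth equation whose solutions are $0,\pm1,\pm\frac12,\dots$. One may therefore ask whether the smooth part of Lyusternik's theorem survives under these weak conditions.

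Earlier results use equations, a constant rank, or a condition on dimensions. Behling and Iusem [3] showed that the solution set of a subregular smooth equation is a manifold. Constant rank conditions allow certain inequalities to be treated as equalities; see Lu [19] and Andreani, Haeser, Schuverdt and Silva [1]. For sets of positive reach, Lytchak [20] obtained a local $C^{1,1}$ equivalence with a convex body at points where the tangent cone has the dimension of the set; see also [8, 24]. In general, however, $S$ can have larger dimension than $\mathcal L$, even under pseudo-normality. The constraints then single out no manifold, and one has to be selected inside a thin set whose cross sections may collapse.

Our main result is that *every metrically subregular system (1) with $P$ of class $C^1$ and $\Lambda$ closed and convex has a Lyusternik map*. For Lipschitz $\nabla P$ we obtain the following smoothness classes.

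| Hypothesis | Class of $\Phi$ | Unattainable in general |
|---|---|---|
| equalities and inequalities, directionally quasi-normal | $C^{1,1}$ | $C^2$ |
| $\Lambda$ a convex polyhedron, metrically subregular | $C^{1,\alpha}$, $\alpha=\frac{\sqrt5-1}{2}$ | any larger $\alpha$ |
| $\Lambda$ convex and satisfying (2), metrically subregular | $C^{1,\alpha}$, $\alpha=\sqrt2-1$ | any larger $\alpha$ |

The condition in the last row is
$$d(P(\bar x)+h,\Lambda)=O(\|h\|^2)\qquad\text{as } h\to0,\ h\in T_\Lambda(P(\bar x)). \tag{2}$$
It holds for cones with vertex $P(\bar x)$. By a smooth change of coordinates it holds for $C^2$-cone reducible sets [6], which include the second-order and semidefinite cones at all their points. Sharpness refers to the whole class in each row; we do not determine the best exponent for the semidefinite cone itself.

The irrational exponents come from a balance between two scales. At distance $t$ from the vertex, a $C^{1,\alpha}$ map can push the relative boundary of $\mathcal L$ inward by about $\delta=t^{1+\alpha}$. Across a strip of that width its derivative can change by about $\delta^\alpha$. Inequality constraints can demand a change of size $t$, which leads to $\alpha(1+\alpha)=1$. Convex sets satisfying (2) can demand $t^2/\delta$, which leads to $(1+\alpha)^2=2$.

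Our main tool is a selection theorem for set-valued maps whose values need not be convex. Its scalar prototype is Ilmanen's lemma on inserting a smooth function between a semiconvex and a semiconcave one [15, 5, 18]. The strategy of localizing at a variable scale and removing one dimension at a time is borrowed from Fefferman and Phong [10]. For convex-valued maps, Fefferman, Israel and Luli [9] developed a general theory of smooth selection.

Section 2 collects the preliminaries, and Section 3 proves the selection theorem. Lyusternik maps are constructed in Section 4, and their smoothness is shown to be optimal in Section 5. Section 6 contains applications.

## 2 Preliminaries and preliminary results

We write $\mathbb B$ for the closed unit ball and $B(v,\rho)$ for an open ball. If $B=B(v,\rho)$, then $aB:=B(v,a\rho)$. Given two points $z_0,z_1$ and $\lambda\in[0,1]$, we put $z_\lambda:=(1-\lambda)z_0+\lambda z_1$.

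The following is [2, Definition 4.1] for smooth equalities and inequalities. In this case the directional restriction on the multiplier in [2] holds automatically.

**Definition 2.1** (directional quasi-normality). Let $\Lambda=\mathbb R^p_-\times\{0\}^{m-p}$. System (1) is *directionally quasi-normal* at $\bar x$ if there are no $0\ne u\in\mathcal L$, $0\neq\zeta\in\ker\nabla P(\bar x)^*$ and sequences $t_\nu\downarrow0$, $(u^\nu,s^\nu,\zeta^\nu)\to(u,P(\bar x),\zeta)$ such that
$$\zeta^\nu\in N_\Lambda(s^\nu),\qquad \zeta_i\,\big(P_i(\bar x+t_\nu u^\nu)-s_i^\nu\big)>0\ \text{ whenever }\zeta_i\ne0 .$$

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We associate with it the increasing function $\Omega(t):=t\,\omega(t)$. Then
$$a^2\Omega(t)\le\Omega(at)\le a\,\Omega(t)\qquad(0\le a\le1).$$
For a $C^1$ map $h$ on a ball $B$, set
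$$[h]_B:=\sup_{v\ne v'\in B}\frac{\|\nabla h(v)-\nabla h(v')\|}{\omega(\|v-v'\|)},\qquad |h|_B:=[h]_B+\sup_B\|\nabla h\| .$$
The class $C^{1,\omega}$ consists of the maps for which this seminorm is locally finite. For $\omega(t)=t^\alpha$ we write $C^{1,\alpha}$. A *cutoff at scale $r$* is a smooth function $\chi$ with values in $[0,1]$ such that $r\|\nabla\chi\|$ and $r^2\|\nabla^2\chi\|$ are bounded by a dimensional constant.

**Lemma 2.1.** *Let $B$ be an open ball of radius $r$.*

*(a) If $[h]_B\le K$, then*
$$\|h(v_\lambda)-(1-\lambda)h(v_0)-\lambda h(v_1)\|\le K\lambda\,\Omega(\|v_1-v_0\|)\qquad(v_0,v_1\in B,\ \lambda\in[0,1]). \tag{3}$$
*Conversely, any map satisfying (3) is $C^1$, and $[h]_B\le10K$.*

*(b) If $[h]_B\le K$ and $\|h\|\le K\Omega(r)$ on $B$, then $\|\nabla h\|\le CK\omega(r)$ on $B$, and $[\chi h]_B\le CK$ for every cutoff $\chi$ at scale $r$. Here $C$ is a dimensional constant.*

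**Proof.** (a) With $u=v_1-v_0$, the vector in (3) equals
$$\lambda\int_0^1\big(\nabla h(v_0+s\lambda u)-\nabla h(v_0+su)\big)u\,ds,$$
which gives the first claim.

Conversely, let $v,v+u\in B$ and $q(\lambda):=(h(v+\lambda u)-h(v))/\lambda$. By (3), $\|q(\lambda)-q(\mu)\|\le K\|u\|\omega(\mu\|u\|)$ for $0<\lambda<\mu\le1$. Hence the directional derivative exists and
$$\|h(v+u)-h(v)-h'(v;u)\|\le K\Omega(\|u\|).$$
Applying (3) to the midpoint of $v+tu$ and $v+tu'$ and letting $t\downarrow0$ shows that $h'(v;\cdot)$ is additive, hence linear.

If $\|v-v'\|=t$, then $B\cap B(v,t)$ contains a ball of radius $t/2$. On it the first-order Taylor polynomials at $v$ and $v'$ differ by at most $5K\Omega(t)$. So their linear parts differ by at most $10K\omega(t)$.

(b) The Taylor polynomial at any point of $B$ is bounded by $5K\Omega(r)$ on $B$, which bounds $\nabla h$. The second claim follows from the product rule and the inequality $(t/r)\omega(r)\le2\omega(t)$ for $t\le2r$. ∎

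**Lemma 2.2** (Whitney–Glaeser; see [12] and [27, Chapter VI]). *Let $E\subseteq\mathbb R^n$. Suppose that vectors $f(v)$ and linear maps $L(v)$ satisfy, for all $v,v'\in E$,*
$$\|f(v')-f(v)-L(v)(v'-v)\|\le K\Omega(\|v'-v\|),\qquad \|L(v')-L(v)\|\le K\omega(\|v'-v\|).$$
*Then $f$ extends to a $C^{1,\omega}$ map on $\mathbb R^n$ with $\nabla f=L$ on $E$.*

The next notion is a relative of Rolewicz's paraconvexity [25]. Because the error depends on the distance between points of the graph, it allows nonconvex values.

**Definition 2.2.** Let $B\subseteq\mathbb R^n$ be an open ball of radius $\rho$. A map $F:\mathbb R^n\rightrightarrows\mathbb R^k$ is *$M$-almost convex* on $B$ if its values on $B$ are nonempty and compact and
$$d(w_\lambda,F(v_\lambda))\le M\lambda\,\Omega(\|z_1-z_0\|) \tag{4}$$
for all $\lambda\in[0,1]$ and all $z_0=(v_0,w_0)$, $z_1=(v_1,w_1)$ in $\operatorname{gph}F$ over $B$. It is *$M$-admissible* on $B$ if in addition $F(v)\subseteq M\Omega(\rho)\mathbb B$ for $v\in B$.

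**Proposition 2.1.** *Given $n,k$ and $M,K\ge1$, there are $\varepsilon,C>0$ such that the following statements hold whenever $\omega\le\varepsilon$ and $F$ is $M$-almost convex on $B$.*

*(a) If $(v,w)$ is a convex combination of points of $\operatorname{gph}F$ over $B$ with mutual distances at most $t$, then $d(w,F(v))\le C\Omega(t)$.*

*(b) If $|g|_B\le K$, then $F-g$ is $C$-almost convex on $B$.*

*(c) Let $H:=\{w\mid w_i=0\}$ be a coordinate hyperplane. Suppose that each $F(v)$ contains points $w^\pm$ with $\pm w^\pm_i\ge\operatorname{diam}F(v)/K$. Then*
$$d(w,F(v)\cap H)\le2K|w_i|\qquad(w\in F(v)),$$
*and $F\cap H$ is $C$-almost convex on $B$.*

*(d) If a real function $\theta$ satisfies $[\theta]_B\le K$ and $d(0,F(v))\le\theta(v)/2$ on $B$, then $F\cap\theta\mathbb B$ is $C$-almost convex on $B$.*

**Proof.** (a) By Carathéodory's theorem, at most $n+k+1$ points are needed. Add them one at a time. Suppose that the current combination is within vertical distance $c\Omega(t)\le t$ of a point of the graph. Applying (4) to that point and the next one gives the bound $c\Omega(t)+M\Omega(2t)$ for the next combination.

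(b) The shear $(v,w)\mapsto(v,w+g(v))$ is $(1+K)$-Lipschitz. The claim follows from (3) and (4).

(c) Let $\Delta:=\operatorname{diam}F(v)$, which we may assume positive. Let $w^*$ minimize $\varphi(w'):=|w'_i|+\|w'-w\|/(2K)$ over $F(v)$, and suppose that $w_i^*>0$. By (4), there is $w'\in F(v)$ within $M\varepsilon\lambda\Delta$ of $w^*+\lambda(w^--w^*)$. For small $\lambda$ and $\varepsilon$,
$$\varphi(w')-\varphi(w^*)\le\lambda\Delta\Big(-\frac1K+M\varepsilon+\frac{1+M\varepsilon}{2K}\Big)<0,$$
a contradiction. The case $w^*_i<0$ is symmetric. Thus $w^*\in H$, and $\varphi(w^*)\le\varphi(w)$ gives the distance estimate. That estimate yields (4) for $F\cap H$ with constant $(1+2K)M$.

(d) Take $z_0,z_1$ in the graph of $F\cap\theta\mathbb B$. Put $e:=(M+K)\lambda\Omega(\|z_1-z_0\|)$ and $\vartheta:=\theta(v_\lambda)$. By (3) and (4), there is $w\in F(v_\lambda)$ with $\|w-w_\lambda\|\le e$ and $\|w\|\le\vartheta+e$. Choose $w^\circ\in F(v_\lambda)$ with $\|w^\circ\|\le\vartheta/2$.

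If $\vartheta\le4e$, then $\|w^\circ-w\|\le7e$ and we are done. Otherwise put $\mu:=4e/\vartheta$. The point $(1-\mu)w+\mu w^\circ$ has norm at most $\vartheta-e$, and $\|w-w^\circ\|\le2\vartheta$. By (4), this point lies within $8M\varepsilon e\le e$ of some $w'\in F(v_\lambda)$. Then $\|w'\|\le\vartheta$ and $\|w'-w\|\le9e$. ∎

**Remark 2.1.** The assumption $\omega\le\varepsilon$ is harmless when the graphs involved lie in a sufficiently small neighborhood of a point. One can then replace $\omega$ by $\min\{\omega,\varepsilon\}$ without changing the constants.

## 3 A smooth selection theorem

In this section we show that an admissible map has a selection with the same modulus $\omega$. No Dini condition is imposed on $\omega$, so the result will apply to arbitrary $C^1$ data.

**Theorem 3.1.** *Given $n\ge1$, $k\ge0$ and $M\ge1$, there are $\varepsilon,C>0$ with the following property. Let $\omega\le\varepsilon$, let $\mathcal B$ be any family of open balls in $\mathbb R^n$, and let $F:\mathbb R^n\rightrightarrows\mathbb R^k$ be $M$-admissible on $3B$ for every $B\in\mathcal B$. Then $F$ has a $C^1$ selection $f$ on $U:=\bigcup\mathcal B$ such that $[f]_B\le C$ for every $B\in\mathcal B$.*

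**Proof.** We use induction on $k$, the case $k=0$ being trivial. The proof involves a small parameter $\sigma$. Constants $c,c_1,c_2$ depend only on $n,k,M$, while constants $C$ may also depend on $\sigma$. We fix $\sigma$ in terms of $n,k,M$ and choose $\varepsilon\le\sigma$ last.

*Step 1: the size of the values.* Let $B\in\mathcal B$ have radius $\rho$. We claim that
$$F(v)\subseteq F(v')+\|v-v'\|\mathbb B\qquad(v,v'\in2B). \tag{5}$$
The values over $3B$ lie in $3M\varepsilon\rho\,\mathbb B$, so this is clear if $\|v-v'\|\ge\rho$. Otherwise extend the segment from $v$ through $v'$ to length $\rho$, and apply (4) with $\lambda=\|v-v'\|/\rho$. This gives $d(w,F(v'))\le8M\varepsilon\lambda\rho$ for $w\in F(v)$, which proves (5).

Let $D_i(v)$ be the width of $F(v)$ in the $i$th coordinate, and let $D:=\max_iD_i$. By (5), points $z=(v,w)$ and $z'=(v',w')$ of the graph over $2B$ satisfy
$$\|z'-z\|\le2\|v'-v\|+\sqrt k\,D(v). \tag{6}$$

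Suppose that $v$ and $v'':=2v'-v$ lie in $2B$, and that $D_i(v)=D(v)$. Take two points of $F(v)$ with extreme $i$th coordinates, and form their midpoints with one point of $F(v'')$. By (4) and (6), both midpoints lie within $c\Omega(\|v'-v\|)+c\varepsilon D(v)$ of $F(v')$. Their $i$th coordinates differ by $D(v)/2$. Hence
$$D_i(v')\ge\tfrac25D(v)-c\,\Omega(\|v'-v\|). \tag{7}$$

*Step 2: a covering.* Define $r(v)\ge0$ by
$$\Omega(r(v))=\sigma D(v).$$
Since $\omega\le\sigma$, we have $D\le r$. For $v\in B$, admissibility gives $\Omega(r(v))\le18M\sigma\Omega(\rho)$, so $r(v)\le\rho/(300n)$ if $\sigma$ is small.

Let $v\in U$, $D_i(v)=D(v)$ and $\|v'-v\|\le100n\,r(v)$. We apply (7) once as stated and once with $v,v'$ exchanged. For small $\sigma$ this gives
$$\tfrac13D(v)\le D_i(v')\le D(v')\le3D(v),\qquad \tfrac13r(v)\le r(v')\le3r(v). \tag{8}$$

Put $O:=\{v\in U\mid D(v)>0\}$. Choose a maximal family of points $v_j\in O$ for which the balls $B(v_j,r(v_j)/4)$ are disjoint. Write
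$$r_j:=r(v_j),\qquad \delta_j:=D(v_j),\qquad B_j:=B(v_j,r_j).$$
By maximality and (8), the balls $B_j$ cover $O$.

Call $j$ and $l$ neighbors if $10B_j$ meets $10B_l$. In that case $r_l/r_j$ and $\delta_l/\delta_j$ lie in $[1/3,3]$. Comparing volumes, each index has at most $N=N(n)$ neighbors, including itself. We can therefore color the indices with $1,\dots,N$ so that distinct neighbors have different colors.

*Step 3: an approximate selection in a central position.* Circumscribe a regular simplex about $11B_j$. At each vertex $p$, choose points of $F(p)$ with the largest and the smallest $i$th coordinate. Let $a_j^{i,+}$ and $a_j^{i,-}$ be the affine maps interpolating these choices.

On $O^*:=\bigcup_j9B_j$, take a partition of unity $\{\chi_j\}$ in which $\chi_j$ is a cutoff at scale $r_j$ vanishing outside $10B_j$. Set
$$g^{i,\pm}:=\sum_j\chi_ja_j^{i,\pm},\qquad g_0:=\frac1{2k}\sum_{i=1}^k\big(g^{i,+}+g^{i,-}\big).$$

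Fix $j$. All vertices belonging to neighbors of $j$ lie within $100n\,r_j$ of $v_j$. By (6), the chosen graph points over these vertices have mutual distances at most $cr_j$. Proposition 2.1(a) therefore gives, for $v\in9B_j$,
$$d(w,F(v))\le c_1\sigma\delta_j\quad\text{for every }w\in\operatorname{conv}\{g^{i,\pm}(v)\mid i=1,\dots,k\}. \tag{9}$$

For the same reason, if $l$ is a neighbor of $j$, then $\|a_l^{i,\pm}-a_j^{i,\pm}\|\le c\delta_j\le C\Omega(r_j)$ on $11B_j\cap11B_l$. This set contains a ball of radius $r_j/3$, so a bound of the same form holds on $9B_j$. Also $\|\nabla a_j^{i,\pm}\|\le c$. Writing $g^{i,\pm}=a_j^{i,\pm}+\sum_l\chi_l(a_l^{i,\pm}-a_j^{i,\pm})$ and using Lemma 2.1(b), we obtain $|g_0|_{9B_j}\le C$.

Choose $i=i(j)$ with $D_i(v_j)=\delta_j$. By (8), the $i$th coordinate of $g^{i,+}-g^{i,-}$ is at least $\delta_j/3$ on $9B_j$. The points $g_0\pm(g^{i,+}-g^{i,-})/(2k)$ belong to the convex hull in (9). Thus for $v\in9B_j$ there are $w^\pm\in F(v)$ with
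$$\pm\big(w^\pm-g_0(v)\big)_i\ge\frac{\delta_j}{6k}-c_1\sigma\delta_j. \tag{10}$$

*Step 4: correction, one color at a time.* Put
$$c_2:=1+72k^{3/2},\qquad b_0:=0,\qquad b_s:=b_{s-1}+6c_2(c_1+b_{s-1}),\qquad t_s:=2-s/N .$$
These numbers do not depend on $\sigma$. We now fix $\sigma$ so that also $(c_1+b_N)\sigma\le1/(12k)$. We construct $C^1$ maps $g_1,\dots,g_N$ on $O^*$ such that, for every $j$:

1. $|g_s|_{9B_j}\le C$;
2. $\|g_s-g_0\|\le b_s\sigma\delta_j$ on $9B_j$;
3. $g_s$ is a selection of $F$ on $t_sB_j$ if $j$ has color at most $s$.

Suppose that $g_{s-1}$ has been constructed, and let $j$ have color $s$. On $9B_j$ put
$$G:=F-g_{s-1},\qquad e:=(c_1+b_{s-1})\sigma\delta_j,\qquad H:=\{w\mid w_{i(j)}=0\}.$$
By Proposition 2.1(b), $G$ is $C$-almost convex. By (8)–(10), each $G(v)$ has diameter at most $3\sqrt k\,\delta_j$, lies at distance at most $e$ from $0$, and contains points $w^\pm$ with $\pm w^\pm_{i(j)}\ge\delta_j/(12k)$. Proposition 2.1(c) shows that $G\cap H$ is $C$-almost convex and that $d(0,G(v)\cap H)\le c_2e$.

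Let $l$ range over the neighbors of $j$ of color less than $s$. Take a cutoff $\psi$ at scale $r_j$ that vanishes on the balls $t_sB_l$ and equals $1$ outside the union of the balls $t_{s-1}B_l$. Put $\theta:=2c_2e\,\psi$.

Wherever $\psi<1$, property 3 gives $0\in G(v)\cap H$. Hence $d(0,G(v)\cap H)\le\theta(v)/2$ throughout $9B_j$. Since $e\le C\Omega(r_j)$, we also have $[\theta]_{9B_j}\le C$. By Proposition 2.1(d), the map $G\cap H\cap\theta\mathbb B$ is $C$-admissible on $9B_j$.

Its values lie in the $(k-1)$-dimensional space $H$. By the induction hypothesis it has a selection $h_j$ on $3B_j$ with $[h_j]_{3B_j}\le C$. Let $\phi_j$ be a cutoff at scale $r_j$ that equals $1$ on $2B_j$ and has compact support in $3B_j$. Define
$$g_s:=g_{s-1}+\sum_{j\text{ of color }s}\phi_jh_j .$$
The summands have disjoint supports. Property 1 follows from Lemma 2.1(b), and property 2 follows from $\|h_j\|\le2c_2e$. On $2B_j$ we have $g_s=g_{s-1}+h_j\in F$. On the balls $t_sB_l$ of earlier colors the corrections vanish, because $\theta$ does. This proves property 3.

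The induction hypothesis is used with only $N$ different constants, so a single $\varepsilon$ suffices.

*Step 5: the selection.* Let $f:=g_N$ on $O$. For $v\in U\setminus O$, let $f(v)$ be the only point of $F(v)$. Then $f$ is a selection on $U$. By Lemma 2.1(a), it remains to prove (3) for $f$ on each $B\in\mathcal B$, with a constant $C$. Let $v,v'\in B$ and $\lambda\in(0,1]$, and put
$$v_\lambda:=(1-\lambda)v+\lambda v',\qquad t:=\|v'-v\|>0,\qquad r:=r(v).$$

*Case (i): $t\le r$.* By (8), the segment $[v,v']$ lies in $O\cap4B_j$ for some $j$. Property 1 gives (3).

*Case (ii): $r\le\lambda t$.* Here $D(v)\le C\Omega(\lambda t)$. It follows that $D(v_\lambda)\le C\Omega(\lambda t)$, by (7) if $\lambda t\le\rho$ and by admissibility otherwise. By (4) and (6), the left side of (3) is at most
$$\operatorname{diam}F(v_\lambda)+M\lambda\,\Omega(2t+\sqrt k\,r)\le C\lambda\,\Omega(t).$$

*Case (iii): $\lambda t<r<t$.* Put $\mu:=r/t$. Case (i), applied to $v$ and $v_\mu$, gives
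$$\big\|f(v_\lambda)-f(v)-\tfrac\lambda\mu\big(f(v_\mu)-f(v)\big)\big\|\le C\tfrac\lambda\mu\Omega(r)\le C\lambda\,\Omega(t).$$
Adding $\lambda/\mu$ times the inequality of Case (ii) for the parameter $\mu$ gives (3). ∎

We shall use the theorem in the following form.

**Corollary 3.1.** *Let $\omega$ be any modulus, $E\subseteq\mathbb R^n\setminus\{0\}$, and $0<\rho(v)\le\|v\|$ on $E$. Suppose that, for some $M$, the map $F$ is $M$-admissible on $B(v,3\rho(v))$ for all $v\in E$ near $0$. Then there is a $C^{1,\omega}$ map $f$ on $\mathbb R^n$ with $f(0)=0$, $\nabla f(0)=0$ and $f(v)\in F(v)$ for all $v\in E$ near $0$.*

**Proof.** Restrict $E$ to a small neighborhood of $0$. By Remark 2.1, Theorem 3.1 applies to the balls $B(v,\rho(v))$. By Lemma 2.1(b), the selection satisfies
$$\|f(v)\|\le C\Omega(\rho(v)),\qquad \|\nabla f(v)\|\le C\omega(\rho(v))\qquad(v\in E).$$
Assign the value $0$ to $f$, $\nabla f$ and $\rho$ at the origin, and let $v,v'\in E\cup\{0\}$. If $\|v-v'\|<\max\{\rho(v),\rho(v')\}$, both points lie in one ball of the family, so the inequalities of Lemma 2.2 hold. Otherwise these inequalities follow from the displayed bounds. Lemma 2.2 completes the proof. ∎

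## 4 Existence and smoothness of Lyusternik maps

In this section we take $\bar x=0$. We may assume $\mathcal L\ne\{0\}$, since otherwise the identity is a Lyusternik map. Let $V:=\operatorname{span}\mathcal L$ and $W:=V^\perp$, and write points of $\mathscr X$ as $(v,w)\in V\times W$. The *depth* of $v\in\mathcal L$ is
$$\operatorname{dep}(v):=d(v,V\setminus\mathcal L),$$
which is $+\infty$ if $\mathcal L=V$. We first restate our problem as a selection problem.

**Proposition 4.1.** *A Lyusternik map of class $C^{1,\omega}$ exists if and only if there are $K>0$ and a $C^{1,\omega}$ map $f$ from a neighborhood of $0\in V$ to $W$ such that $f(0)=0$, $\nabla f(0)=0$ and*
$$(v,f(v))\in S\quad\text{for all small }v\in\mathcal L\text{ with }\operatorname{dep}(v)\ge K\Omega(\|v\|). \tag{11}$$

**Proof.** Given $f$, choose $e\in\mathcal L$ with $\operatorname{dep}(e)\ge4K$. Put $\beta(u):=2\int_0^{\|u\|}\omega(s)\,ds$. By concavity, $\beta(u)\ge\Omega(\|u\|)$, and $\nabla\beta(u)=2\omega(\|u\|)u/\|u\|$ has modulus of continuity $6\omega$. Define
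$$\Psi(u):=u+\beta(u)e,\qquad \Phi(u,w):=\big(\Psi(u),\,w+f(\Psi(u))\big).$$
Then $\Phi$ is $C^{1,\omega}$, $\Phi(0)=0$ and $\nabla\Phi(0)=I$. For small $u\in\mathcal L$ we have $\|\Psi(u)\|\le2\|u\|$, and hence
$$\operatorname{dep}(\Psi(u))\ge4K\Omega(\|u\|)\ge K\Omega(\|\Psi(u)\|).$$
Thus $\Phi(u,0)\in S$.

Conversely, write $\Phi(u,0)=(\Psi(u),\Theta(u))$. Then $\Psi$ has a local $C^{1,\omega}$ inverse, and $\|\Psi^{-1}(v)-v\|<K\Omega(\|v\|)$ for some $K$ and all small $v\ne0$. So $\Psi^{-1}(v)\in\mathcal L$ for the points in (11), and $f:=\Theta\circ\Psi^{-1}$ is as required. ∎

Metric subregularity bounds the distance to $S$, whereas (4) requires the distance within a cross section. The next lemma connects the two.

**Lemma 4.1.** *Let $Z\subseteq V\times W$ be compact and $F(v):=\{w\mid(v,w)\in Z\}$. Let $B\subseteq V$ be an open ball of radius $\rho$, and let $0<\tau\le\rho/10$. Assume that*

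- *$F(v)\subseteq\tau\mathbb B$ and $d((v,0),Z)\le\tau$ for $v\in4B$;*
- *$d(z_\lambda,Z)\le\lambda\tau$ for all $z_0,z_1\in Z$ over $4B$ and $\lambda\in[0,1]$.*

*Then $d(w,F(v))\le2\,d((v,w),Z)$ whenever $v\in3B$ and $\|w\|\le\tau$. In particular, $F(v)\neq\emptyset$ on $3B$.*

**Proof.** Let $z^*=(v^*,w^*)$ minimize $\varphi(v',w'):=\|v'-v\|+\|w'-w\|$ over $Z$. Then
$$\varphi(z^*)\le\sqrt2\,d((v,w),Z)\le3\tau,$$
so it suffices to show that $v^*=v$.

Suppose not, and let $h$ be the vector of length $\rho/2$ in the direction of $v-v^*$. Choose $z_1\in Z$ within $\tau$ of $(v^*+h,0)$. Both $z^*$ and $z_1$ lie over $4B$, and $\|z_1-z^*-(h,0)\|\le2\tau$. Hence $Z$ contains a point within $3\lambda\tau$ of $z^*+\lambda(h,0)$. For small $\lambda$, the value of $\varphi$ at that point is at most
$$\varphi(z^*)-\lambda\rho/2+3\sqrt2\,\lambda\tau<\varphi(z^*),$$
a contradiction. ∎

We can now prove the main result.

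**Theorem 4.1.** *Let $P$ be $C^1$ near $\bar x$, let $\Lambda$ be closed and convex, and let (1) be metrically subregular at $\bar x$. Then (1) has a Lyusternik map at $\bar x$. If $\nabla P$ is Lipschitz near $\bar x$, the map can be chosen of class*

*(a) $C^{1,\sqrt2-1}$ if (2) holds;*

*(b) $C^{1,(\sqrt5-1)/2}$ if $\Lambda$ is a convex polyhedron;*

*(c) $C^{1,1}$ if $\mathcal L$ is a subspace.*

**Proof.** Let $\omega_P$ be a modulus for which $P$ is $C^{1,\omega_P}$ near $0$. In the Lipschitz case take $\omega_P(t)=t$. By (3), the convexity of $\Lambda$ and metric subregularity,
$$d(z_\lambda,S)\le C\lambda\,\Omega_P(\|z_1-z_0\|)\qquad(z_0,z_1\in S\text{ near }0). \tag{12}$$
Take $z_0=0$, divide by $\lambda$ and let $\lambda\downarrow0$. Since $T_S(0)\subseteq\mathcal L\subseteq V$, we get $d(z,V)\le C\Omega_P(\|z\|)$ for $z\in S$ near $0$. Consequently
$$\|w\|\le C\,\Omega_P(\|v\|)\qquad((v,w)\in S\text{ near }0). \tag{13}$$

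The functions $h\mapsto d(P(0)+th,\Lambda)/t$ are $1$-Lipschitz and tend to $0$ on $T_\Lambda(P(0))$ as $t\downarrow0$. The convergence is therefore uniform on bounded subsets of this cone. By metric subregularity there is a modulus $\omega_0$, with $\omega_0(t)\ge\max\{t,\omega_P(t)\}$, such that
$$d(u,S)\le C\,\Omega_0(\|u\|)\qquad(u\in\mathcal L\text{ near }0). \tag{14}$$
In cases (a) and (b) we can take $\omega_0(t)=t$.

Let $Z$ be the intersection of $S$ with a small closed ball about $0$, and let $F$ be its cross-section map. Consider balls $B_v:=B(v,\rho(v))\subseteq V$ satisfying
$$4B_v\subseteq\mathcal L,\qquad \rho(v)\le\|v\|/8,\qquad \Omega_0(\|v\|)=o(\rho(v)). \tag{15}$$
By (12)–(14), Lemma 4.1 applies to them for small $v$, with $\tau=C\Omega_0(\|v\|)$ and any sufficiently large fixed $C$. Together with (12), it shows that $F$ is $C$-almost convex on $3B_v$ with respect to $\omega_P$, and hence with respect to every larger modulus.

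*The $C^1$ statement and case (a).* We choose a modulus $\omega$ such that, near $0$,
$$\omega_0=o(\omega),\qquad \Omega_0\le\Omega\circ\Omega. \tag{16}$$
In case (a), take $\omega(t)=t^{\sqrt2-1}$. In general, take $\omega(t)=\omega_0(\sqrt t)^{1/2}$. For small $t$ this satisfies $\omega(t)\ge\max\{t,\omega_0(t)^{1/2}\}$, so that
$$\Omega(\Omega(t))\ge t\,\omega(t)\,\omega(t^2)\ge\Omega_0(t).$$
Now set
$$\rho(v):=\Omega(\|v\|),\qquad E:=\{v\in\mathcal L\setminus\{0\}\mid\operatorname{dep}(v)\ge4\rho(v)\}. \tag{17}$$
Then (15) holds for small $v\in E$. By (13) and (16), $F$ is $C$-admissible on $3B_v$. Corollary 3.1 and Proposition 4.1 give a Lyusternik map of class $C^{1,\omega}$.

*Case (c).* Take $\omega(t)=t$, $\rho(v)=\|v\|/8$ and $E=V\setminus\{0\}$. Again (15) holds, and (13) shows that $F$ is $C$-admissible on $3B_v$. We conclude in the same way.

*Case (b).* Let $\alpha:=(\sqrt5-1)/2$, so that
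$$\alpha(1+\alpha)=1,\qquad(1+\alpha)^2=2+\alpha .$$
Use (17) with $\omega(t)=t^\alpha$. Then (15) holds, but the values of $F$ may be too large for admissibility. We shall cut them down around a smooth approximate selection. Let $U$ be the union of the balls $3B_v$ over small $v\in E$. Every $v\in U$ has depth at least $c\|v\|^{1+\alpha}$, for some $c>0$.

Near $0$, system (1) consists of finitely many $C^{1,1}$ inequalities $q_i\le0$ with $q_i(0)=0$. By Hoffman's lemma [14], $d(x,S)\le C\max_iq_i(x)_+$ there. Let $J$ be the set of $i$ for which $\nabla q_i(0)$ vanishes on $V$. For the other indices,
$$q_i(v,w)\le-c\operatorname{dep}(v)+C(\|v\|^2+\|w\|)\qquad(i\notin J,\ v\in\mathcal L). \tag{18}$$

We claim that
$$F(v)\subseteq F(v')+C(\|v\|+\|v'\|)\,\|v-v'\|\,\mathbb B\qquad(v,v'\in U). \tag{19}$$
If $\|v-v'\|\ge\|v'\|/2$, this follows from (13). Otherwise let $w\in F(v)$, so that $\|w\|\le C\|v'\|^2$. By (18), $q_i(v',w)<0$ for $i\notin J$. For $i\in J$, the partial gradient of $q_i$ along $V$ vanishes at $0$, and so $q_i(v',w)\le C\|v'\|\|v-v'\|$. The error bound and Lemma 4.1 now give (19).

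Let $s(v)$ be the Steiner point of $\operatorname{conv}F(v)$, and put $s(0):=0$. The Steiner point of a compact convex set belongs to the set and is Lipschitz with respect to the Hausdorff distance [26]. By (13), (19) and Proposition 2.1(a) with modulus $\omega_P$,
$$\|s(v)-s(v')\|\le C(\|v\|+\|v'\|)\|v-v'\|,\qquad d(s(v),F(v))\le C\|v\|^4 . \tag{20}$$

Choose a maximal set $E_0\subseteq U$ whose distinct points satisfy $\|v-v'\|\ge\max\{\rho(v),\rho(v')\}$. For distinct $v,v'\in E_0\cup\{0\}$ we have $\|v\|=\rho(v)^\alpha\le\|v-v'\|^\alpha$, and likewise for $v'$. Hence
$$\|s(v)-s(v')\|\le C\|v-v'\|^{1+\alpha}.$$
Lemma 2.2 provides $g\in C^{1,\alpha}$ with $g=s$ and $\nabla g=0$ on $E_0\cup\{0\}$. By maximality, each $v\in U$ lies within $2\rho(v)$ of $E_0$. Therefore (20) gives
$$d(g(v),F(v))\le C\big(\rho(v)^{1+\alpha}+\|v\|\rho(v)+\|v\|^4\big)\le C\|v\|^{2+\alpha}.$$

Put $\theta(v):=K\|v\|^{2+\alpha}=K\Omega(\rho(v))$ with $K$ large. By Proposition 2.1(b) and (d), the map $(F-g)\cap\theta\mathbb B$ is $C$-admissible on $3B_v$ for small $v\in E$. Let $f$ be the map that Corollary 3.1 provides for it. Then $f+g$ satisfies the conditions of Proposition 4.1. ∎

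Under directional quasi-normality no smoothness is lost. The reason is that the constraints indexed by $J$ then have their own error bound on a conic neighborhood of $\mathcal L$.

**Theorem 4.2.** *Let $\Lambda=\mathbb R^p_-\times\{0\}^{m-p}$ and let $\nabla P$ be Lipschitz near $\bar x$. If (1) is directionally quasi-normal at $\bar x$, then it has a Lyusternik map of class $C^{1,1}$.*

**Proof.** Consider the subsystem formed by the equalities and those active inequalities whose gradients at $0$ vanish on $V$. Let $S_J$ be its solution set, and let $R(x)$ be the Euclidean norm of its vector of violations. We claim that there are $\eta\in(0,1)$ and $\kappa$ such that
$$d(z,S_J)\le\kappa R(z)\quad\text{for all small }z\text{ with }d(z,\mathcal L)\le\eta\|z\|. \tag{21}$$

Otherwise there are $z^\nu\to0$ with $d(z^\nu,\mathcal L)\le\|z^\nu\|/\nu$ and $d(z^\nu,S_J)>\nu^2R(z^\nu)$. Ekeland's principle [7] gives points $x^\nu\notin S_J$ such that
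$$\|x^\nu-z^\nu\|\le\nu R(z^\nu)\le\|z^\nu\|/\nu,\qquad\|\nabla R(x^\nu)\|\le1/\nu .$$
Here $\nabla R(x^\nu)=\nabla P(x^\nu)^*\zeta^\nu$, where $\zeta^\nu$ is the normalized vector of violations of the subsystem, completed by zeros.

Let $s^\nu$ be the projection of $P(x^\nu)$ onto $\Lambda$, so that $\zeta^\nu\in N_\Lambda(s^\nu)$. Along a subsequence, $x^\nu/\|x^\nu\|\to u\in\mathcal L$ and $\zeta^\nu\to\zeta\neq0$, with $\nabla P(0)^*\zeta=0$. If $\zeta_i\ne0$, then $\zeta_i(P_i(x^\nu)-s_i^\nu)>0$ for large $\nu$. This contradicts Definition 2.1 and proves (21).

The linearized cone of the subsystem is $V$. Indeed, it contains $V$. Conversely, if $u$ belongs to it and $e\in\operatorname{ri}\mathcal L$, then $e+tu\in\mathcal L$ for small $t>0$, so $u\in V$. Hoffman's lemma now gives $\|w\|\le C\|v\|^2$ for $(v,w)\in S_J$ near $0$.

For $v\in\mathcal L\setminus\{0\}$ put $B_v:=B(v,\eta\|v\|/20)$. When $v$ is small, (21) applies at every $(v',w)$ with $v'\in4B_v$ and $\|w\|\le C\|v\|^2$. So (12) and (14) hold for $S_J$ over $4B_v$, with $\omega_P(t)=\omega_0(t)=t$. By Lemma 4.1, the cross-section map of $S_J$ near $0$ is $C$-admissible on $3B_v$ for $\omega(t)=t$.

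Corollary 3.1 gives $f\in C^{1,1}$ with $f(0)=0$, $\nabla f(0)=0$ and $(v,f(v))\in S_J$ for small $v\in\mathcal L$. By (18), the remaining constraints hold at $(v,f(v))$ if $\operatorname{dep}(v)\ge K\|v\|^2$ with $K$ large. Proposition 4.1 completes the proof. ∎

## 5 Sharpness of the smoothness classes

In the examples below, $\bar x=0$ and $P$ is a polynomial map of degree two. An inequality with absolute values in Examples 5.1 and 5.2 stands for the corresponding pair of smooth inequalities.

**Example 5.1** (pseudo-normality holds but no Lyusternik map is $C^2$). Consider the four inequalities
$$|x_1^2-x_2^2|\le y\le\tfrac32(x_1^2+x_2^2)-2|x_1x_2| .$$
The lower bound never exceeds the upper one, because $|\cos\phi|+|\sin\phi|\le\sqrt2$. A multiplier $\zeta\geq0$ with $\nabla P(0)^*\zeta=0$ puts equal total weight on the lower and the upper constraints. Hence $\langle\zeta,P\rangle\le0$ everywhere. The system is thus pseudo-normal, and in particular directionally quasi-normal.

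Here $\mathcal L=\{y=0\}$ is a plane, while $S$ is three-dimensional. A $C^2$ Lyusternik map would give, as in Proposition 4.1, a $C^2$ function between the two bounds. Its quadratic Taylor term $Q$ would lie between them as well. Evaluating $Q$ on the coordinate axes gives $\operatorname{tr}Q\ge2$. Evaluating it on the diagonals gives $\operatorname{tr}Q\le1$, a contradiction.

**Example 5.2** (the exponent $(\sqrt5-1)/2$ is optimal). In the variables $(t,u_1,u_2,u_3,y)$, consider the nine inequalities
$$t\ge0,\quad|u_1|\le u_3,\quad|u_2|\le u_3,\quad t\big(|u_1+u_2|-u_3\big)\le y\le t\big(u_3-|u_1-u_2|\big).$$
The last four are scaled McCormick inequalities [23].

If $(t,u)$ satisfies the five linear constraints, the interval for $y$ is nonempty, since
$$|u_1+u_2|+|u_1-u_2|=2\max\{|u_1|,|u_2|\}.$$
We can therefore reach $S$ by projecting $(t,u)$ onto this polyhedral cone and then projecting $y$ onto the interval. Near $0$, each move is bounded by a multiple of the residual. So the system is metrically subregular. The cone $\mathcal L$ is given by the linear constraints and $y=0$.

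Suppose that there is a $C^{1,\alpha}$ Lyusternik map, and let $f$ be as in Proposition 4.1. Put $s:=K't^{1+\alpha}$ and
$$v_{ab}:=\big(t,\ \tfrac34as,\ \tfrac34bs,\ s\big),\qquad a,b\in\{-1,1\}.$$
For small $t$ these points have depth $s/(4\sqrt2)$, so (11) applies to them if $K'$ is large. The constraints then give $ab\,f(v_{ab})\ge ts/2$. The sum $\sum ab\,f(v_{ab})$ vanishes when $f$ is affine. Hence
$$2ts\le\sum_{a,b}ab\,f(v_{ab})\le Cs^{1+\alpha}.$$
Thus $t\le Ct^{\alpha(1+\alpha)}$ as $t\downarrow0$, which forces $\alpha\le(\sqrt5-1)/2$.

**Remark 5.1.** Example 5.2 also satisfies the WSCMS of [2, Theorem 3.1]. Let $x^\nu\to0$, $\zeta^\nu\in N_\Lambda(s^\nu)$ and $\zeta^\nu\to\zeta\in\ker\nabla P(0)^*$. If $p^\nu$ is a solution nearest to $x^\nu$, then convexity and metric subregularity give
$$\langle\zeta^\nu,P(x^\nu)-s^\nu\rangle\le\langle\zeta^\nu,P(x^\nu)-P(p^\nu)\rangle=o(\|P(x^\nu)-s^\nu\|).$$
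So the multiplier cannot align with the residual. The gap between directional quasi-normality and the WSCMS is therefore visible in the geometry of the solution set.

**Example 5.3** (the exponent $\sqrt2-1$ is optimal). For $j\ge1$ put
$$t_j:=4^{-j^2},\qquad\delta_j:=t_j^{\sqrt2-1},\qquad\mu_j:=2^jt_j/\delta_j\le1 .$$
In the variables $(t,a,b,y,q)$, define
$$\gamma_j:=\max\{|a|,\delta_jt\},\qquad\gamma:=\sum_j2^{-j}\gamma_j,\qquad h_j^\pm:=b-\gamma+2^{-j}(\gamma_j\mp a),$$
$$U_j^\pm:=\mu_jh_j^\pm-\tfrac14t_j^2+5\,(q-2t_jt+t_j^2).$$
The term $\gamma_j$ cancels in $h_j^\pm$, so the functions $U_j^\pm$ are concave. They are also uniformly Lipschitz. Let
$$T:=\{t\ge0,\ b\ge\gamma,\ |y|\le q\},\qquad\Lambda:=T\cap\{-U_j^-\le y\le U_j^+\text{ for all }j\},$$
and let $P(t,a,b,y):=(t,a,b,y,t^2)$. The set $\Lambda$ is closed and convex.

We first verify (2). On $T$ we have $h_j^\pm\ge0$. Since $t^2+(t-t_j)^2\ge t_j^2/2$, increasing $q$ by $2t^2$ moves any point of $T$ into $\Lambda$. Hence $T_\Lambda(0)=T$, condition (2) holds, and
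$$\mathcal L=\{t\ge0,\ b\ge\gamma,\ y=0\}.$$

Next we verify metric subregularity. Let $t\ge0$, $b\ge\gamma$ and $q=t^2$. If $t\notin[t_j/2,2t_j]$, then $U_j^\pm\ge t^2$, so the $j$th pair of constraints is redundant. At most one $j$ has $t\in[t_j/2,2t_j]$, and for this index
$$U_j^\pm\ge-t^2,\qquad U_j^++U_j^-\ge2t_jt-\tfrac12t_j^2>0 .$$
So the feasible values of $y$ form a nonempty interval. Correcting first $t$, then $b$ and then $y$ proves metric subregularity, because all the defining functions are uniformly Lipschitz.

Suppose now that there is a $C^{1,\alpha}$ Lyusternik map with $1+\alpha>\sqrt2$, and let $f$ be as in Proposition 4.1. Put $r_j:=\delta_jt_j=t_j^{\sqrt2}$ and
$$v(a):=\big(t_j,\ a,\ \gamma(t_j,a)+2^{-j}r_j/8\big),\qquad|a|\le16r_j .$$
These points have norm $O(t_j)$ and depth at least $2^{-j}r_j/16$. Thus (11) applies to them for large $j$, and it yields
$$|f(v(a))|\le t_j^2,\qquad f(v(r_j))\le-\tfrac18t_j^2,\qquad f(v(-r_j))\ge\tfrac18t_j^2 .$$
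Consequently
$$16\big[f(v(-r_j))-f(v(r_j))\big]-\big[f(v(-16r_j))-f(v(16r_j))\big]\ge2t_j^2 .$$
Since $\gamma$ is even in $a$, the left side vanishes when $f$ is affine. The four points lie within $O(r_j)$ of each other, so the left side is $O(r_j^{1+\alpha})=o(t_j^2)$. This is a contradiction.

**Remark 5.2.** Without (2), no Hölder exponent can be guaranteed. Let $P$ be the identity on $\mathbb R^2$, and let $\Lambda$ be the epigraph of a convex function equal to $|x|/\log(1/|x|)$ near $0$. A $C^{1,\alpha}$ Lyusternik map would give $d(u,S)=O(\|u\|^{1+\alpha})$ on $\mathcal L$. This fails on the horizontal axis.

## 6 Applications to implicit functions, complementarity and KKT systems

We begin with two consequences for convex $\Lambda$. The first says that a subregular system always contains a regular one with the same linearized cone.

**Corollary 6.1.** *Let $P$ be $C^1$, let $\Lambda$ be closed and convex, and let (1) be metrically subregular at $\bar x$. Then there is a $C^1$ system that is metrically regular at $\bar x$, has linearized cone $\mathcal L$, and has all its solutions near $\bar x$ in $S$. If $\Lambda$ is polyhedral, it can be taken to consist of equalities and inequalities satisfying MFCQ.*

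**Proof.** Take the system $\Phi^{-1}(x)\in\mathcal L$, whose derivative at $\bar x$ is the identity. In the polyhedral case, describe $\mathcal L$ by independent equations for $V$ and by its facet inequalities. Every vector of $\operatorname{ri}\mathcal L$ then verifies MFCQ. ∎

**Corollary 6.2.** *Let $P(p,x)$ be $C^1$ and let $\Lambda$ be closed and convex. Suppose that $P(p,x)\in\Lambda$ is metrically subregular at $(\bar p,\bar x)$ as a system in both variables. Let $A$ be a linear map. A $C^1$ solution $x(p)$ with $x(\bar p)=\bar x$ and $\nabla x(\bar p)=A$ exists near $\bar p$ if and only if*
$$\nabla P(\bar p,\bar x)(h,Ah)\in T_\Lambda(P(\bar p,\bar x))\quad\text{for all }h .$$

**Proof.** Necessity follows by differentiation. Conversely, the condition says that $\operatorname{gph}A\subseteq\mathcal L$. A Lyusternik map sends this subspace locally to a $C^1$ manifold of solutions tangent to $\operatorname{gph}A$. Such a manifold is the graph of the required function. ∎

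Now consider the complementarity system
$$H(x)=0,\qquad0\le G^1(x)\perp G^2(x)\ge0. \tag{CS}$$
A *branch* at a solution $\bar x$ is obtained by choosing, for each $i$, one of the functions $G^1_i,G^2_i$ that vanishes at $\bar x$. That function is required to be zero and the other to be nonnegative. The linearized cone of (CS) is the union of the linearized cones of the branches. Metric subregularity of all branches is a piecewise error bound condition of the kind used for Newton-type methods [11].

**Corollary 6.3.** *Suppose that the data of (CS) are $C^1$ and that every branch is metrically subregular at $\bar x$. Then the linearized cone of each branch is carried locally into the solution set of (CS) by a $C^1$ diffeomorphism tangent to the identity. For $C^{1,1}$ data, these diffeomorphisms can be chosen of class $C^{1,(\sqrt5-1)/2}$.*

**Proof.** Apply Theorem 4.1 to each branch. ∎

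The Karush–Kuhn–Tucker (KKT) system of a nonlinear program with $C^2$ data has the form (CS). A multiplier is critical in the sense of [17] exactly when the linearized cone of this system contains a vector $u$ with nonzero primal component; compare [2, Section 5].

Suppose that all branches are metrically subregular. Then a multiplier is critical if and only if a $C^1$ arc of KKT points leaves the given pair with nonzero primal velocity. Indeed, $t\mapsto\Phi(tu)$ is such an arc, and the velocity of any arc of KKT points lies in the linearized cone.

The last example shows that Theorem 4.1 needs convexity, and that the hypothesis on the branches in Corollary 6.3 cannot be replaced by regularity of the whole system.

**Example 6.1.** Consider $0\le y\perp y-x_1x_2\ge0$ at the origin. Both gradients equal $(0,0,1)$, so the two components of an abnormal multiplier sum to zero. A nonzero limiting normal to the complementarity set cannot have this property; see the formula in [13]. Hence the system is metrically regular.

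Its linearized cone is the plane $y=0$, and its solution set is the graph of $\max\{0,x_1x_2\}$. This function is not $C^1$ on any neighborhood of $0$, so there is no Lyusternik map.
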